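# Regret in MDPs with Options without Perturbation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm FSUCRL of Fruit, Pirotta, Lazaric and Brunskill learns in a Markov decision process (MDP) with options whose reward and duration distributions are unknown. Its regret bound was proved by comparing the true and optimistic stationary distributions of a Markov chain attached to each option. That comparison requires perturbation bounds, mixing estimates and sub-exponential concentration. We give a short proof that needs none of these tools. Each execution of an option is a closed loop of its chain, so the Bellman residuals computed by the planner telescope along the observed trajectory. The resulting bound implies the original one, and the smallest stationary probability no longer appears in its leading terms. We also show that the doubling test on option counts, which the original proof uses but the original pseudo-code omits, is necessary.

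## 1 Introduction

Options [1] are temporally extended actions, and regret bounds offer a way to measure when they make learning faster. Fruit and Lazaric [2] adapted UCRL [3] to the semi-Markov decision process (SMDP) induced by a set of options. Their algorithm, SUCRL, must be given tail parameters for the reward and duration of the options. Fruit, Pirotta, Lazaric and Brunskill [4] removed this requirement with FSUCRL, which estimates the inner dynamics of each option and plans by nested extended value iteration (EVI). Their main result [4, Thm. 1] bounds its regret.

The proof in [4] works with stationary distributions. It relates them to rewards and durations through the ergodic theorem, to transition errors through perturbation bounds [5], and to visit counts through a Bernstein inequality for Markov chains [6]. It also makes three temporary assumptions, each lifted by a further argument. We are not aware of a later simplification. Subsequent work on options has addressed finite-horizon regret [7, 8] and the convergence of average-reward Q-learning [9, 10].

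In this paper we analyze the two bias vectors that nested EVI returns. The outer bias telescopes over an episode and the inner bias telescopes over a single execution of an option. One identity then gives both optimism and the regret decomposition. It remains to bound the inner bias, which is of the order of the remaining duration of the option as soon as its inner states have been sampled enough.

Several ingredients are borrowed. The overall scheme and the counting arguments are those of Jaksch et al. [3]. Deriving a span bound from a Bellman inequality follows Bartlett and Tewari [11], and working at primitive steps inside an option is the intra-option viewpoint of [1, 9]. Our bound on the inner bias is a form of the simulation lemma for stochastic shortest paths (see, e.g., [12]). Paying separately for poorly sampled states is also familiar from that setting [13].

## 2 Preliminaries

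**Options and regret.** We consider a communicating MDP with $S$ states, $A$ actions, transition kernel $p$, and rewards in $[0,1]$ with means $\bar r(s,a)$. An option $o\in\mathcal O$ has a starting state $s_o$, a deterministic policy $\pi_o$ and termination probabilities $\beta_o(\cdot)$. Its set of *inner states* $\mathcal S_o$ consists of the states where it can select an action, including $s_o$. We write $K=|\mathcal O|$ for the number of state-option pairs. In the notation of [4], $K\le SO$, whether $O$ counts all options or the options per state. The assumptions are those of [4].

**Assumption 1.** *Every option terminates almost surely, some option can start wherever an option may terminate, and the induced SMDP is communicating.*

**Assumption 2.** *Every option satisfies $\beta_o(s_o)=1$ and $\{s:\beta_o(s)<1\}\subseteq\mathcal S_o$.*

Let $\bar R_o$, $\bar\tau_o$ and $b_o$ be the mean cumulative reward of $o$, its mean duration, and the law of its terminal state. The supports of the vectors $b_o$ and $p(\cdot|s,a)$ have size at most $B_{\mathcal O}$ and $B$ respectively. The diameter $D_{\mathcal O}$ is the maximum, over two SMDP states, of the least expected number of primitive steps needed to go from one to the other in the SMDP.

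The $i$-th *execution* runs option $o_i$ from $s_i$ to $s_{i+1}$. It occupies a set $I_i$ of $\tau_i$ primitive steps and earns $R_i$. The state, action and reward at primitive step $t$ are $x_t,a_t,r_t$. Let $T_n=\tau_1+\dots+\tau_n$, and let $\rho^*$ be the best long-run expected reward per primitive step of a policy over options. The regret is

$$\Delta(n)=\sum_{t=1}^{T_n}(\rho^*-r_t).$$

Given $\delta\in(0,1)$, we set $L=\log(3SAKT_n/\delta)$. The symbol $\lesssim$ hides only numerical constants, and $\mathrm{sp}(f)=\max f-\min f$.

**The chain of an option.** Following [4], we redirect every termination of $o$ to $s_o$. This defines a transition matrix on $\mathcal S_o$:

$$P_o(x,y)=\begin{cases}(1-\beta_o(y))\,p(y|x,\pi_o(x)) & y\ne s_o,\\[2pt] \sum_z\beta_o(z)\,p(z|x,\pi_o(x)) & y=s_o.\end{cases}\tag{1}$$

We denote its rows by $P_o(x)$. The chain is irreducible, because every inner state is reachable from $s_o$ and the option terminates. Let $\mu_o$ be its stationary distribution and $\mu^*=\min_{o,x}\mu_o(x)$. Let $m_o(x,y)$ be the mean first passage time from $x$ to $y$, which is the mean return time when $x=y$. We define

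$$H=\max_{o}\max_{x\in\mathcal S_o\setminus\{s_o\}}m_o(x,s_o),\qquad G=\max_o\max_{x,y\in\mathcal S_o}m_o(x,y),$$

with $H=0$ if every $\mathcal S_o$ is a singleton. Thus $H$ is the largest expected remaining duration of an option under way, and $\bar\tau_o=m_o(s_o,s_o)\le 1+H$.

Finally, let $X$ be the number of distinct pairs $(x,\pi_o(x))$ with $o\in\mathcal O$ and $x\in\mathcal S_o$. We have $|\mathcal S_o|\mu^*\le1$, and Kac's formula $m_o(x,x)=1/\mu_o(x)$ gives $1/\mu^*\le G$. Hence

$$X\le SA\qquad\text{and}\qquad X\le K/\mu^*\le KG.\tag{2}$$

## 3 Parameter-free SUCRL along a Trajectory

### 3.1 The Algorithm

We recall FSUCRLv2, the version covered by [4, Thm. 1]. Episode $k$ starts at primitive step $t_k\ge1$. For a state-action pair or an option, $N_k$ counts its uses before the episode, $\nu_k$ counts its uses so far within the episode, and $N_k^+=\max\{1,N_k\}$.

> **For** episodes $k=1,2,\dots$ **do**
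>
> 1. Build the confidence sets of Eq. 3.
> 2. Run nested EVI with accuracy $\epsilon_k=1/\sqrt{t_k}$ to select one option in each SMDP state.
> 3. Execute the selected options. End the episode at the first termination at which $\nu_k\ge N_k^+$ for some state-action pair or some option.

Figure 1: FSUCRLv2. The test on options in step 3 is discussed in Sect. 4.

**Confidence sets.** The vector $b_o$ is estimated from the $N=N_k(o)$ executions of $o$. The row $P_o(x)$ is estimated by inserting the empirical kernel in Eq. 1, which uses $N=N_k(x,\pi_o(x))$ samples. If $N=0$, the estimate is an arbitrary probability vector. The confidence set around an estimate $\hat q$ contains the probability vectors $q'$ such that, for all $y$,

$$|q'(y)-\hat q(y)|\le\sqrt{\frac{2\hat q(y)(1-\hat q(y))\lambda_k}{N^+}}+\frac{3\lambda_k}{N^+}.\tag{3}$$

The interval around the empirical reward $\hat r(x,a)\in[0,1]$ has radius $\sqrt{\lambda_k/N_k^+(x,a)}$. Its upper end at $a=\pi_o(x)$, truncated at 1, is denoted by $\tilde r_o(x)$.

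The radii in [4] are specified up to constants. For definiteness we take $\lambda_k=\log(6Jt_k^2/\delta)$ with $J=SA+2KS^2$. The proof applies to any constants and any logarithmic factors $\lesssim L$ for which the sets are valid.

**Nested EVI.** Fix a summable sequence of tolerances $\varepsilon_j>0$. At outer iteration $j$, with current vector $v=v_j$, let $\tilde b_o$ maximize $q^\top v$ over the confidence set of $b_o$, and let

$$\zeta_o(x)=\tilde r_o(x)+\mathbb 1\{x=s_o\}\big(\tilde b_o^\top v-v(s_o)\big).$$

For each option, the inner loop iterates $w(x)\leftarrow\zeta_o(x)+\max_q q^\top w$, where $q$ ranges over the confidence set of $P_o(x)$. It stops at the first iterate $w_o$ whose *residual*

$$\phi_o(x)=\zeta_o(x)+\tilde P_o(x)^\top w_o-w_o(x)\tag{4}$$

has span at most $\varepsilon_j$. Here $\tilde P_o(x)$ is a maximizing $q$. With $\gamma_o=(\max\phi_o+\min\phi_o)/2$, the outer update is

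$$v_{j+1}(s)=v_j(s)+\max_{o:\,s_o=s}\gamma_o.$$

The outer loop stops when $\mathrm{sp}(v_{j+1}-v_j)+\varepsilon_j\le\epsilon_k$, and it selects a maximizing option in each state. Both loops terminate (App. C.1).

### 3.2 Executions as Closed Loops

From now on $v,w_o,\phi_o,\tilde b_o,\tilde P_o$ refer to the last outer iteration of the current episode. We shift $w_o$ so that $w_o(s_o)=0$, which does not change $\phi_o$.

Set $g=\max_o\gamma_o+\varepsilon_j/2$. The inner test gives $|\phi_o-\gamma_o|\le\varepsilon_j/2$. The outer test gives $\gamma_o\ge\max_{o'}\gamma_{o'}-(\epsilon_k-\varepsilon_j)$ for selected $o$. Therefore

$$\phi_o\le g\ \text{ for every option},\qquad \phi_o\ge g-\epsilon_k\ \text{ for every selected option}.\tag{5}$$

Consider an execution of $o$ occupying the steps $I$. Let $y_t=x_{t+1}$ if the option continues after step $t$, and $y_t=s_o$ if it terminates. Given the past, $y_t$ has law $P_o(x_t)$. Moreover, $(y_t)_{t\in I}$ is a cyclic shift of $(x_t)_{t\in I}$. Summing Eq. 4 thus gives

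$$\sum_{t\in I}\phi_o(x_t)=\tilde b_o^\top v-v(s_o)+\sum_{t\in I}\Big(\tilde r_o(x_t)+\tilde P_o(x_t)^\top w_o-w_o(y_t)\Big).\tag{6}$$

We use this identity twice. Taken in expectation with the first half of Eq. 5, it proves optimism. Taken along the observed trajectory with the second half, it bounds the regret. The next lemma records optimism and the size of the two biases.

**Lemma 1.** *Suppose that the confidence sets of the episode contain the true parameters. Then:*

*(a) $\rho^*\le g\le2$ and $\mathrm{sp}(v)\le2D_{\mathcal O}$.*

*(b) If $o$ is selected and $H\|\tilde P_o(x)-P_o(x)\|_1\le1/2$ for all $x\in\mathcal S_o$, then $\|w_o\|_\infty\le4H$.*

The condition in (b) can fail only for a short time, because an option cannot avoid one of its inner states for long.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $n$.*

*(a) Each of the first $n$ executions has duration $\lesssim(1+H)L$.*

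*(b) Let $x\in\mathcal S_o$. If, by some step $t\le T_n$, option $o$ has run for $u$ steps in total and the pair $(x,\pi_o(x))$ has been used $N$ times, then $u\lesssim(N+1)GL$.*

Both lemmas are proved in App. A.

## 4 Theoretical Analysis

App. B combines Eq. 6 with the two lemmas to give the following bound.

**Theorem 1.** *Under Asm. 1 and 2, with probability at least $1-4\delta$, the regret of FSUCRLv2 satisfies, for all $n\ge1$,*

$$\Delta(n)\lesssim D_{\mathcal O}\sqrt{B_{\mathcal O}KnL}+\sqrt{XT_nL}+H\sqrt{BXT_nL}+(1+D_{\mathcal O})(1+H)^2SKG\,L^2.\tag{7}$$

**Comparison to the original bound.** The result of [4] is expressed through the pseudo-diameter

$$\widetilde D_{\mathcal O}=\frac{r^*\kappa^1_*+\tau_{\max}\kappa^\infty_*}{\sqrt{\mu^*}}.$$

Here $\tau_{\max}\ge\max_o\bar\tau_o$, and $r^*$ is the largest span of the mean rewards within an option. The constants $\kappa^1_*$ and $\kappa^\infty_*$ are the largest $\ell_1$ and $\ell_\infty$ condition numbers of the chains $P_o$. We need only the second, which is the maximum over $o$ of

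$$\kappa_o^\infty=\frac12\max_y\max_{x\ne y}\frac{m_o(x,y)}{m_o(y,y)}$$

(see [5] and [4, App. E.2]; App. C.2 covers every other choice of condition number). Taking $y=s_o$ shows that $H\le2\tau_{\max}\kappa_*^\infty$. By Eq. 2,

$$H\sqrt X\le2\tau_{\max}\kappa^\infty_*\sqrt{K/\mu^*}\le2\widetilde D_{\mathcal O}\sqrt{SO}.$$

Inserting this, $K\le SO$ and $X\le SA$ in Eq. 7 proves the following.

**Corollary 1** (Thm. 1 of [4])**.** *Let $\sigma_r,\sigma_\tau$ bound the sub-exponential parameters of the rewards and durations of the options. Under Asm. 1 and 2, with high probability,*

$$\Delta(n)=\widetilde O\Big(D_{\mathcal O}\sqrt{SB_{\mathcal O}On}+(\sigma_r+\sigma_\tau)\sqrt n+\sqrt{SAT_n}+\widetilde D_{\mathcal O}\sqrt{SBOT_n}\Big).$$

As in [4, App. D.5–D.7], $\widetilde O$ omits logarithmic factors and additive terms that are polylogarithmic in $T_n$. In both proofs these additive terms depend on the instance, and we do not claim that ours is smaller.

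The leading terms of Eq. 7 are sharper than those of Cor. 1. They involve neither $\sigma_r+\sigma_\tau$ nor $r^*\kappa^1_*$. The factor $1/\sqrt{\mu^*}$ is replaced by $\sqrt{X/K}\le\max_o\sqrt{|\mathcal S_o|}$.

**Comparison to the original proof.** We never estimate a stationary distribution, so no perturbation or mixing bound is needed and periodic chains are not a special case. Optimistic durations, which may be infinite, do not appear. All the martingales to which we apply concentration have bounded increments. The planning error is already contained in Eq. 5, so exact EVI need not be analyzed first.

**The stopping rule.** The pseudo-code in [4, Fig. 2] displays only the test on state-action counts. The proof in [4, App. D.6] also uses $\nu_k(s,o)\le N_k(s,o)$, the doubling property of SUCRL [2]. The test on options in Fig. 1 enforces this property. It does not follow from the other test when options share state-action pairs, and the theorem is false without it.

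**Proposition 1.** *There is a deterministic MDP with three states and three options, satisfying Asm. 1 and 2, on which the algorithm without the test on options has $\limsup_n\Delta(n)/T_n\ge1/24$.*

The example is given in App. D.

## 5 Conclusions

The regret bound of FSUCRL follows from summing the residuals of its planner around each execution of an option. In the leading terms, the cost of learning the inner dynamics is governed by the remaining duration $H$ and the number $X$ of pairs that the options use. Small stationary probabilities affect only the polylogarithmic term, which we have not tried to optimize.

## A Auxiliary Results and Proofs

### A.1 Proof of Lemma 1

**Part (a).** Let $o$ be the option selected at a maximizer of $v$, and let $x$ maximize $w_o$. Eq. 4 gives $\phi_o(x)\le\tilde r_o(x)\le1$. By Eq. 5, $g\le1+\epsilon_k\le2$.

Now keep the output of the planner fixed and execute any option $o$ once in the true MDP. The true parameters lie in the confidence sets, so

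$$\tilde r_o(x)\ge\bar r(x,\pi_o(x)),\qquad \tilde b_o^\top v\ge b_o^\top v,\qquad \tilde P_o(x)^\top w_o\ge P_o(x)^\top w_o.$$

The sum of $P_o(x_t)^\top w_o-w_o(y_t)$ over the execution has mean zero by optional stopping. Taking expectations in Eq. 6 and using $\phi_o\le g$, we obtain

$$\bar R_o+b_o^\top v-v(s_o)\le g\,\bar\tau_o.$$

Summing along any policy over options, up to a stopping time $n'$ of finite mean, gives

$$\mathbb E\Big[\sum_{i\le n'}R_i+v(s_{n'+1})-v(s_1)\Big]\le g\,\mathbb E[T_{n'}].$$

First take an optimal policy and the first $n'$ with $T_{n'}>t$. Then $t\le\mathbb E[T_{n'}]\le t+1+H$. Dividing by $t$ and letting $t\to\infty$ gives $\rho^*\le g$.

Next take a fastest policy from $s$ to $s'$, stopped on arrival. Rewards are nonnegative, so $v(s')-v(s)\le gD_{\mathcal O}\le2D_{\mathcal O}$.

**Part (b).** By (a) and Eq. 5, $-1\le\phi_o\le2$. Let $\eta=\max_x\|\tilde P_o(x)-P_o(x)\|_1$. For $x\ne s_o$, Eq. 4 does not involve $v$, and it gives

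$$|w_o(x)-P_o(x)^\top w_o|\le2+\eta\|w_o\|_\infty.$$

Run the chain $P_o$ from $x\ne s_o$ until it reaches $s_o$. Since $w_o(s_o)=0$, the expected sum of $w_o-P_ow_o$ over the states visited before $s_o$ equals $w_o(x)$. The expected number of terms is at most $H$. Hence

$$\|w_o\|_\infty\le2H+H\eta\|w_o\|_\infty,$$

and $H\eta\le1/2$ gives the claim. ∎

### A.2 Proof of Lemma 2

List in order the states $z_1,z_2,\dots$ at which option $o$ selects an action. If $o$ is used only finitely often, extend the list by independent executions. Every execution starts at $s_o$, so the list is a Markov chain with matrix $P_o$.

Fix $y\in\mathcal S_o$ and let $W=\lceil2\max_xm_o(x,y)\rceil$. By Markov's inequality, from any state the next $W$ entries avoid $y$ with probability at most $1/2$. Thus $z_{j+1},\dots,z_{j+hW}$ avoid $y$ with probability at most $2^{-h}$.

Take $h=\lceil\log_2(2KSj^2/\delta)\rceil$ and a union bound over $o$, $y$ and $j\ge1$. With probability at least $1-\delta$, for all $n$, every run of consecutive entries among the first $T_n$ that avoids $y$ has length $\lesssim WL$.

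An execution is one entry $s_o$ followed by a run avoiding $s_o$, and $W\lesssim1+H$ when $y=s_o$. This proves (a).

In (b), the first $u$ entries consist of at most $N$ occurrences of $x$ and at most $N+1$ runs avoiding $x$. Since $W\lesssim G$, the claim follows. ∎

## B Regret Proof

We write $D=D_{\mathcal O}$ and $T=T_n$. In a sum over executions or steps, $o$ and $k$ denote the current option and episode.

### B.1 High-probability events

**Confidence sets.** The empirical Bernstein inequality [14, Thm. 1] concerns $N$ i.i.d. variables in $[0,1]$ with mean $q$, empirical mean $\hat q$ and empirical variance $V$ (normalized by $N$). It states that, with probability at least $1-3e^{-\lambda}$,

$$|\hat q-q|\le\sqrt{2V\lambda/N}+3\lambda/N.$$

Each estimated transition probability is such an average, and $V\le\hat q(1-\hat q)$. For rewards, Hoeffding's inequality gives radius $\sqrt{\lambda/N}$ with no larger failure probability.

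There are at most $J$ scalar parameters. Take $\lambda=\log(6JN^2/\delta)$ and a union bound over the parameters and $N\ge1$. Since $N\le t_k$, all confidence sets of all episodes contain the true parameters with probability at least $1-\delta$. The case $N=0$ is trivial because the radii exceed 1.

The support of an empirical vector lies in the true support, and a row of $P_o$ has at most $B+1$ nonzero entries. Summing Eq. 3 over $y$ with the Cauchy–Schwarz inequality gives, on this event,

$$\|\tilde b_o-b_o\|_1\lesssim\sqrt{\frac{B_{\mathcal O}L}{N_k^+(o)}}+\frac{SL}{N_k^+(o)},\qquad \|\tilde P_o(x)-P_o(x)\|_1\lesssim\sqrt{\frac{BL}{N_k^+(x,\pi_o(x))}}+\frac{SL}{N_k^+(x,\pi_o(x))}.\tag{8}$$

**Martingales.** Call an execution, and each of its steps, *regular* if $\|w_o\|_\infty\le4H$. This is determined when the execution starts. Define

$$\xi_i=\big(b_o^\top v-v(s_{i+1})\big)\,\mathbb 1\{\mathrm{sp}(v)\le2D\},$$

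$$\xi'_t=\big(\bar r(x_t,a_t)-r_t+P_o(x_t)^\top w_o-w_o(y_t)\big)\,\mathbb 1\{t\text{ is regular}\}.$$

These are martingale differences, in decision time and in primitive time, bounded by $2D$ and $1+8H$ respectively.

For differences bounded by $c$, Azuma's inequality and a union bound show that, with probability at least $1-\delta$, the $u$-th partial sum is at most $c\sqrt{2u\log(2u^2/\delta)}$ for every $u$. So with probability at least $1-2\delta$, for all $n$,

$$\sum_{i\le n}\xi_i+\sum_{t\le T}\xi'_t\lesssim D\sqrt{nL}+(1+H)\sqrt{TL}.\tag{9}$$

We intersect these events with that of Lem. 2. The intersection has probability at least $1-4\delta$. We fix $n$, and the rest of the argument is deterministic.

### B.2 Splitting the regret

Define the nonnegative one-step error

$$e_t=\epsilon_k+\tilde r_o(x_t)-\bar r(x_t,a_t)+4H\|\tilde P_o(x_t)-P_o(x_t)\|_1.$$

By Lem. 1(a) and Eq. 5, $\rho^*\le\phi_o(x_t)+\epsilon_k$ at every step. For a regular execution, Eq. 6 therefore gives

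$$\sum_{t\in I_i}(\rho^*-r_t)\le\tilde b_o^\top v-v(s_i)+\sum_{t\in I_i}(e_t+\xi'_t).$$

For an irregular execution we use $\rho^*-r_t\le1$ and $\tilde b_o^\top v-v(s_i)\ge-2D$, which give

$$\sum_{t\in I_i}(\rho^*-r_t)\le\tilde b_o^\top v-v(s_i)+(1+2D)\tau_i.$$

In both cases, since $\mathrm{sp}(v)\le 2D$,

$$\tilde b_o^\top v-v(s_i)\le D\|\tilde b_o-b_o\|_1+\xi_i+v(s_{i+1})-v(s_i).$$

The last difference telescopes to at most $2D$ per episode. Let $k_n$ be the number of episodes and $T_{\rm irr}$ the number of irregular steps, both up to step $T$. Then

$$\Delta(n)\le D\sum_{i\le n}\|\tilde b_o-b_o\|_1+\sum_{t\le T}e_t+\sum_{i\le n}\xi_i+\sum_{t\le T}\xi'_t+2Dk_n+(1+2D)T_{\rm irr}.\tag{10}$$

### B.3 Counting

Let $\ell=\max_{i\le n}\tau_i$, so that $\ell\lesssim(1+H)L$ by Lem. 2(a). Whenever an execution starts, all counters satisfy $\nu_k<N_k^+$. Hence, throughout episode $k$ and up to step $T$,

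$$N_k(o)+\nu_k(o)\le2N_k^+(o),\qquad N_k(x,a)+\nu_k(x,a)\le2N_k^+(x,a)+\ell.\tag{11}$$

**Episodes.** Each completed episode makes one of the $X+K$ counters positive for the first time, or at least doubles it. No counter exceeds $T$, so $k_n\lesssim(X+K)L$.

**Errors at decision steps.** At the $j$-th execution of $o$, Eq. 11 gives $N_k^+(o)\ge j/2$. Summing over $j$, and then over options with Cauchy–Schwarz, we get $\sum_iN_k^+(o_i)^{-1/2}\lesssim\sqrt{Kn}$ and $\sum_iN_k^+(o_i)^{-1}\lesssim KL$. By Eq. 8,

$$\sum_{i\le n}\|\tilde b_o-b_o\|_1\lesssim\sqrt{B_{\mathcal O}KnL}+SKL^2.\tag{12}$$

**Errors at primitive steps.** Write $c_t=N_k^+(x_t,a_t)$. At the $j$-th use of a pair, Eq. 11 gives $c_t\ge\max\{1,(j-\ell)/2\}$. In the same way, $\sum_tc_t^{-1/2}\lesssim X\ell+\sqrt{XT}$ and $\sum_tc_t^{-1}\lesssim X(\ell+L)$.

Since $\epsilon_k\le c_t^{-1/2}$, Eq. 8 and the reward intervals give $e_t\lesssim(1+H\sqrt B)\sqrt{L/c_t}+HSL/c_t$. Using $B\le S$,

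$$\sum_{t\le T}e_t\lesssim(1+H\sqrt B)\sqrt{XTL}+(1+H)^2SXL^2.\tag{13}$$

**Irregular steps.** Fix an option $o$ with an irregular execution among the first $n$, and consider the last such execution, in episode $k$. By Lem. 1(b), some $x\in\mathcal S_o$ has $H\|\tilde P_o(x)-P_o(x)\|_1>1/2$. Eq. 8 then forces

$$N_k^+(x,\pi_o(x))\lesssim(1+H)^2SL.$$

By Eq. 11, the number of uses of this pair at the end of that execution is still $\lesssim(1+H)^2SL$. By Lem. 2(b), option $o$ has then run for $\lesssim(1+H)^2SGL^2$ steps, and these include all its irregular steps. Summing over options,

$$T_{\rm irr}\lesssim(1+H)^2SKGL^2.\tag{14}$$

### B.4 Collecting the terms

Insert Eqs. 9 and 12–14 and the bound on $k_n$ in Eq. 10. The terms of Eq. 9 are absorbed by the first three terms of Eq. 7. Since $X\le KG$ and $G\ge1$, all the polylogarithmic terms are absorbed by the fourth. This proves Thm. 1. ∎

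## C Complements

### C.1 Termination of nested EVI

The regret proof uses only the stopping tests of the planner. For completeness we show that they are met, by a variant of the classical argument for value iteration [15, Sect. 9.4].

**Lemma 3.** *On a finite state space, let $\mathcal Lu(s)=\max_{(r,q)\in\mathcal C_s}\{r+q^\top u\}$, where each $\mathcal C_s$ is a compact set of pairs of a real number and a probability vector. Assume that:*

*(i) each $\mathcal C_s$ contains a pair whose $q$ is strictly positive;*

*(ii) for every $u$ there are a state $z$ and maximizers $(r_s,q_s)$ such that, for each $s$, $q_s(z)>0$ or $q_s(s)=1$.*

*If $\|u_{j+1}-\mathcal Lu_j\|_\infty\le\eta_j$ and $\sum_j\eta_j<\infty$, then $\mathrm{sp}(u_{j+1}-u_j)\to0$.*

*Proof.* The operator $\mathcal L$ is monotone and commutes with adding constants, so it is nonexpansive. Thus $h_j=\mathcal L^j0$ has bounded increments. At a minimizer $s$ of $h_j$, the pair in (i) gives $h_{j+1}(s)-h_j(s)\ge r+(\min q)\,\mathrm{sp}(h_j)$. So $\mathrm{sp}(h_j)$ is bounded.

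The sequence $\max h_j$ is subadditive and $\min h_j$ is superadditive. Fekete's lemma gives a $\rho$ with $\min h_j\le j\rho\le\max h_j$. Also $\|u_j-h_j\|_\infty\le\|u_0\|_\infty+\sum_i\eta_i$. After subtracting $\rho$ from all rewards and $j\rho$ from $u_j$, we may assume that $u_j$ is bounded.

Let $\bar u=\limsup_ju_j$, coordinatewise. Monotonicity gives $\bar u\le\mathcal L\bar u$. Apply (ii) to $\bar u$, let $Q$ have rows $q_s$, and set $d_j=u_j-\bar u$. Then $d_{j+1}\ge Qd_j-\eta_j$. Hence $\min d_j$ is nondecreasing up to summable errors, and it converges to some $\alpha\le0$.

If $q_s(s)=1$, then $d_j(s)$ converges for the same reason, necessarily to 0. For the other states there is a common $\theta\in(0,1]$ such that

$$d_{j+1}(s)\ge\theta d_j(z)+(1-\theta)\min d_j-\eta_j.$$

Along a subsequence with $d_j(z)\to0$ we obtain $\alpha\ge(1-\theta)\alpha$. So $\alpha=0$ and $d_j\to0$. ∎

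**Inner loop.** The radii in Eq. 3 are positive, so each confidence set contains a strictly positive vector. This gives (i).

For (ii), let $z$ maximize $u$. The coordinatewise lower limits of a confidence set, truncated at 0, sum to less than 1. If a maximizer of $q^\top u$ has $q(z)=0$, we can therefore move a little mass to $z$ without leaving the set or decreasing $q^\top u$. Lem. 3 applies with $\eta_j=0$.

**Outer loop.** Let $\mathcal C_s$ consist of the pairs

$$\big(\mu^\top\tilde r_o,\ \ \mu(s)\,b+(1-\mu(s))\,\mathbb 1_s\big).$$

Here $s_o=s$, the vector $b$ lies in the confidence set of $b_o$, and $\mu$ is stationary for some matrix $P'$ whose rows lie in the confidence sets of $P_o$. This set is compact. Positive $P'$ and $b$ give (i). Choosing the maximizing $b$ with $b(z)>0$, as above, gives (ii).

For any such $P'$ and $\mu$,

$$\mu^\top\zeta_o=\mu^\top(\zeta_o+P'w_o-w_o)\le\mu^\top\phi_o,$$

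with equality when $P'=\tilde P_o$. Thus $\max_\mu\mu^\top\zeta_o$ lies between $\min\phi_o$ and $\max\phi_o$. It follows that $\|v_{j+1}-\mathcal Lv_j\|_\infty\le\varepsilon_j/2$, and Lem. 3 applies.

### C.2 Other condition numbers

Let $\kappa$ be any constant such that $\|\mu'-\mu_o\|_\infty\le\kappa\max_x\|P'(x)-P_o(x)\|_1$ for all irreducible $P'$ with stationary distribution $\mu'$. Set $f(s_o)=0$ and $f(x)=m_o(x,s_o)$ otherwise, so that $f-P_of=1-\bar\tau_o\mathbb 1_{s_o}$.

Fix $y\in\mathcal S_o$ and take $P'(x)=(1-\eta)P_o(x)+\eta\mathbb 1_y$ with $0<\eta<1$. Kac's formula and stationarity give

$$\bar\tau_o\big(\mu_o(s_o)-\mu'(s_o)\big)=\mu'^\top(f-P_of)=\eta\big(f(y)-\mu'^\top P_of\big).$$

Dividing by $\eta$ and letting $\eta\to0$ yields $|f(y)-\mu_o^\top P_of|\le2\bar\tau_o\kappa$ for every $y$. Hence $\max f\le4\bar\tau_o\kappa$, and Cor. 1 holds for every choice of $\ell_\infty$ condition number.

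## D Detailed Example for Proposition 1

The states are $0,1,2$. From states 1 and 2 the only move is to 0, with rewards 1 and 0 respectively. From state 0 one can move to 1 with reward 0, or to 2 with reward $1/2$. All options continue at 0 and terminate at 1 and 2.

| Option | Path | Reward |
|---|---|---|
| $o_{12}$ | $1\to0\to2$ | $3/2$ |
| $o_{21}$ | $2\to0\to1$ | $0$ |
| $o_{22}$ | $2\to0\to2$ | $1/2$ |

Asm. 1 and 2 hold, $T_n=2n$, and $\rho^*=3/8$. Let $n_{12},n_{21},n_{22}$ count the executions of each option. Then $|n_{12}-n_{21}|\le1$ and $\Delta(n)\ge(n_{22}-3)/4$. The MDP is deterministic, so the confidence sets are always valid. We run the algorithm with the state-action test only.

**The option $o_{22}$ is selected in infinitely many episodes.** Suppose not. Its count stays bounded while $\lambda_k\to\infty$, so the confidence set of $b_{o_{22}}$ is eventually the whole simplex and $\tilde b_{o_{22}}^\top v\ge v(1)$. Adding Eq. 6 for $o_{12}$ and $o_{22}$, and using $\phi_o\le g$, gives $4g\ge2$.

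On the other hand, the agent eventually alternates between $o_{12}$ and $o_{21}$. All their confidence radii tend to 0, and Lem. 1 bounds $\mathrm{sp}(v)$ and their inner biases. Adding Eq. 6 for these two options, and using $\phi_o\ge g-\epsilon_k$, gives $\limsup_k4g\le3/2$. This is a contradiction.

**Such episodes are long.** Consider an episode that selects $o_{22}$ and starts after $n$ decisions. Discard the at most two episodes ended by the first or second action taken in state 1. The two pairs used by $o_{22}$ have counts $n_{21}+n_{22}$ and $n_{12}+n_{22}$, both at least $(n-1)/2$.

After at most one execution of $o_{12}$, the episode therefore repeats $o_{22}$ at least $(n-3)/2$ times. At that point, up to additive constants, the regret is at least $n/8$ and the elapsed time is $3n$. This happens for arbitrarily large $n$, so $\limsup_n\Delta(n)/T_n\ge1/24$. ∎
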